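\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{\mathrm d}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\ok}{{\overline\kappa}}
\newcommand{\uk}{{\underline\kappa}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Identifying the input of a L\'evy-driven queue\\ from its transient workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask how much of the input of a L\'evy-driven queue is determined by one-dimensional laws of its transient workload. The input may jump in both directions and need not have any moments. We prove that the workload laws of an initially empty queue on an arbitrarily short time interval, located anywhere, determine the input among all L\'evy processes, unless it is a drift minus a subordinator. For a stationary queue whose input has upward jumps, the input is determined by the laws of the minimum workload over exponential horizons with any infinite set of rates. We also solve a problem of Ivanovs and Mandjes. If the stationary workload has a finite positive mean, then its residual life distribution is the limit law of the minimum workload, conditioned to be positive over an exponential horizon of vanishing rate, exactly when the input is spectrally one-sided or is a compound Poisson process with exponential jumps minus a subordinator.
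\end{abstract}

\section{Introduction}
This paper concerns an inverse problem for L\'evy-driven queues. The input $X_t$, $t\ge0$, is a real-valued L\'evy process with L\'evy measure $\Pi$ and exponent $\psi$, normalized by
\[\e e^{zX_t}=e^{t\psi(z)},\qquad z\in i\R.\]
Writing $\underline X_t$ and $\overline X_t$ for the infimum and supremum of $X$ over $[0,t]$, the {\it workload} is
\[Q_t=Q_0+X_t+L_t,\qquad L_t=(-Q_0-\underline X_t)\vee0,\]
with $Q_0\ge 0$ independent of $X$. If $Q_0=0$, then $Q_t=X_t-\underline X_t\eqd\overline X_t$. If $X_t\to-\infty$, then the law of $\overline X_\infty$ is stationary. We put $\underline Q_t=\inf_{s\le t}Q_s=(Q_0+\underline X_t)\vee 0$, and $e_q$ stands for an independent exponential time of rate $q$, with $e_0=\infty$ and $e_\infty=0$.

Ivanovs and Mandjes \cite{IM} computed the transform of $\underline Q_{e_q}$ for a stationary queue. Their formula involves only the ascending ladder exponent, that is, one of the two Wiener--Hopf factors, and so it is not clear how much such data say about $X$. The stationary law by itself may say very little: it is exponential for every non-monotone spectrally negative input. At the other extreme, Vigon \cite[Sec.\ 4.5]{Vig} asked whether the whole bivariate ascending exponent determines $X$. Chaumont and Doney \cite{CD} proved this for several classes, and Kwa\'snicki \cite{Kw} proved it whenever $-X$ is not a subordinator. In queueing terms, the laws of the initially empty queue at {\it all} times $t>0$ determine the input.

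Our main result is that {\it any} time interval suffices. Call $X$ {\it exceptional} if $X_t=ct-S_t$, with $c\in\R$ and $S$ a driftless subordinator. We show that a non-exceptional $X$ is determined, among all L\'evy processes, by the laws of $\overline X_t$ for $t_0<t<t_1$, and we identify what is lost in the exceptional case. Any deterministic initial workload is allowed, provided the workload law is not constant on the interval. Two obstacles prevent a direct reduction to \cite{Kw}. The workload law need not be analytic in $t$. Moreover, Spitzer's identity, which links $\overline X$ to the marginals of $X$, involves all earlier times and is therefore unavailable when $t_0>0$. We work instead with the forward equation of the reflected process. The idea of continuing transforms across the axis within the Nevanlinna class comes from \cite{Kw}.

The paper is organized as follows. Section 2 collects facts from fluctuation theory and function theory. Section 3 proves the main result. Section 4 returns to the stationary queue of \cite{IM} and gives conditions under which its minimum workload determines the input, for deterministic and for exponential horizons. Section 5 solves the characterization problem posed at the end of \cite{IM}, and closes with two open questions.

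\section{Preliminaries}
Throughout, $\tilde X$ is a second L\'evy process, and a tilde marks the objects associated with it.

\subsection{Fluctuation theory}
By \cite[Thm.\ 24.7]{Sato}, $X$ is exceptional if and only if $X_t$ is bounded above for some $t>0$. If $-X$ is not a subordinator, then
\begin{equation}\label{eq:grow}
\p(\overline X_t>\overline X_s)>0,\qquad 0\le s<t.
\end{equation}
Indeed, either $X_t-X_s$ is unbounded above, or $X$ is exceptional with $c>0$, in which case the event $S_t<c(t-s)$ has positive probability.

Let $\ok$ and $\uk$ be the ascending and descending bivariate ladder exponents, normalized by $\ok(q,0)\uk(q,0)=q$. For $z\in i\R$ and $q>0$ we have, see \cite[Ch.\ VI]{Ber},
\begin{equation}\label{eq:WH}
q-\psi(z)=\ok(q,-z)\uk(q,z),\qquad
\e e^{z\overline X_{e_q}}=\frac{\ok(q,0)}{\ok(q,-z)},\qquad
\e e^{z\underline X_{e_q}}=\frac{\uk(q,0)}{\uk(q,z)}.
\end{equation}
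The first two identities also hold for $q=0$ if $X_t\to-\infty$. Each $\uk(q,\cdot)$ is a Bernstein function, i.e., the Laplace exponent of a possibly killed subordinator. A non-zero Bernstein function has positive real part in $\HH=\{z:\Re z>0\}$ and is $O(|1+z|)$ there.

\subsection{Function theory}
We refer to $i\R$ as {\it the axis}. On a half-plane or a half-disc, the Hardy spaces $H^2$, $H^\infty$ and the Smirnov class $N^+$ are defined by conformal transplantation from the unit disc. Thus $N^+$ is the algebra of quotients of bounded holomorphic functions with outer denominator, and $H^2(\HH)$ is a closed subspace of the $L^2$ space of the axis with weight $|1+z|^{-2}$. Inner--outer factorization and the facts used in (F1)--(F4) can be found in \cite[Ch.\ II--III]{Gar}.

\begin{itemize}
\item[(F1)] A non-zero function in $N^+$ has non-zero boundary values a.e. Also, by Schwarz reflection, a holomorphic function on a domain adjacent to an interval of the axis is zero if it vanishes continuously on that interval.
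\item[(F2)] A function in $N^+$ with bounded (square-integrable) boundary values lies in $H^\infty$ (in $H^2$). Only constants are boundary functions of both $H^2(\HH)$ and $H^2(-\HH)$.
\item[(F3)] A holomorphic function with positive real part is outer. One with bounded imaginary part lies in $H^2$.
\item[(F4)] If $g$ is holomorphic and $Bg$ is bounded for some non-zero $B\in H^\infty$, then $\log|g|$ has a positive harmonic majorant. If in addition $g=e^\lambda$ with $\lambda$ holomorphic, then $\lambda$ is a difference of two functions with positive real part, and so $\lambda\in N^+$.
\item[(F5)] (L\'evy--Raikov--Marcinkiewicz, see \cite{OU}.) Suppose that $\e e^{zY}$ agrees, on an interval of the axis around $0$, with a function holomorphic in $\HH$ and continuous up to that interval. Then $\e e^{\theta Y}<\infty$ for all $\theta>0$.
\item[(F6)] If an absolutely convergent Laplace transform $\int_0^\infty e^{-\theta y}g(y)\D y$ is $O(e^{-R\theta})$ as $\theta\to+\infty$, then $g=0$ a.e.\ on $(0,R)$.
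\end{itemize}
For (F6), note that $\int_0^Re^{z(R-y)}g(y)\D y$ is entire of exponential type, and bounded on $-\HH$ and on the positive half-line. By the Phragm\'en--Lindel\"of principle it is constant, hence zero.

Let $\cA$ be the algebra of functions that are holomorphic in $\HH$, continuous on its closure and polynomially bounded. Let $\cK$ be its field of fractions. By (F1), an element of $\cK$ is determined by its values a.e.\ on the axis. We call a function on the axis {\it continuable} if it agrees a.e.\ with an element of $\cK$, which we denote by the same symbol. This is a variant of the pseudocontinuation of \cite{DSS}. We shall use that
\begin{equation}\label{eq:SN}
\psi\in\cA\quad\Longrightarrow\quad\Pi(0,\infty)=0.
\end{equation}
Indeed, (F5) and (F1) give $\e e^{\theta X_1}=e^{\psi(\theta)}$ for $\theta>0$, whereas upward jumps would make $\log\e e^{\theta X_1}$ grow at least exponentially.

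\begin{remark}\label{rem:cont}
For $K>0$, both $e^{-Kz}$ and $e^{-Kz}\big(\psi(z)-\int_{(K,\infty)}e^{zy}\Pi(\D y)\big)$ belong to $\cA$. So continuability of $\psi$ depends only on the large upward jumps. It holds if these are bounded or of phase type. It fails if $\Pi$ has a density $\int_{(0,\infty)} e^{-sy}m(\D s)$ on $(K,\infty)$, where the measure $m$ is not purely atomic. For otherwise, by (F1), the Stieltjes transform $\int (s-z)^{-1}e^{-Ks}m(\D s)$ would agree with one meromorphic function in both quadrants of $\HH$, contradicting Stieltjes inversion. Thus $\psi$ is not continuable for stable, tempered stable, Pareto or heavy-tailed Weibull upward jumps. A related completely monotone class is treated in \cite{CD}.
\end{remark}

\section{Workload over a time interval}
In this section no stability condition is imposed. We fix $I=(t_0,t_1)$ with $0\le t_0<t_1<\infty$, and write $F_t(z)=\e e^{zQ_t}$. The proof has two steps. If two different inputs yield the same workload laws on $I$, then $\psi$ and $F_t$ are continuable. If moreover $Q_0$ is deterministic, then the continuation of $F_t$ grows like $e^{t\psi}$, which is too fast for an element of $\cK$ unless $X$ is exceptional.

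\subsection{Forward equation}
With $L^c$ the continuous part of $L$, define for $\Re z\ge0$
\[\beta(t,z)=\e\Big[zL^c_t+\sum_{s\le t}\big(1-e^{-z\Delta L_s}\big)\Big],\qquad
\ell(t)=\e\Big[L^c_t+\sum_{s\le t}(\Delta L_s\wedge1)\Big].\]
For every $T$ there is a constant $C_T>0$ such that
\begin{equation}\label{eq:ell}
\ell(t)\le C_T\sqrt t\quad(t\le T),\qquad\text{and}\qquad|\beta(\D s,z)|\le2|1+z|\,\ell(\D s).
\end{equation}
The second bound follows from $|1-e^{-zy}|\le 2\wedge|z|y$. For the first, let $N_t$ count the jumps of $X$ of modulus exceeding $1$, and let $X'$ be $X$ with these jumps removed. Between two such jumps $L$ grows by at most $2\sup_{s\le t}|X'_s|$. By independence, $\ell(t)\le\e N_t+2(1+\e N_t)\,\e\sup_{s\le t}|X'_s|$, and Doob's inequality gives the bound.

The process $L$ increases only when $Q=0$. Taking expectations in the Kella--Whitt martingale \cite{KW}, in the form given in \cite[Sec.\ 2 and 4]{KB}, we therefore obtain on the axis
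\begin{equation}\label{eq:fwd}
F_t(z)=F_0(z)+\psi(z)\int_0^tF_s(z)\D s+\beta(t,z).
\end{equation}
The solution of this linear equation is
\begin{equation}\label{eq:duh}
F_t(z)=e^{t\psi(z)}\Big(F_0(z)+\int_0^te^{-s\psi(z)}\beta(\D s,z)\Big).
\end{equation}

In order to differentiate in time, take a smooth probability density $\rho$ with compact support in $(0,\delta)$. For $t\in I'=(t_0,t_1-\delta)$ put
\[f_t(z)=\int\rho(s-t)F_s(z)\D s,\qquad b_t(z)=\int\rho(s-t)\beta(\D s,z).\]
Denoting $t$-derivatives by a dot, \eqref{eq:fwd} becomes
\begin{equation}\label{eq:smooth}
\dot f_t=\psi f_t+b_t\qquad\text{on the axis.}
\end{equation}
Here $f_t$ and $\dot f_t$ are bounded and holomorphic in $-\HH$ and continuous up to the axis, with $f_t(0)=1$. The function $b_t$ is a Bernstein function, and $\dot b_t\in\cA$. Since $Q$ has no fixed times of discontinuity, $f_t\to F_t$ locally uniformly on the axis as $\delta\downarrow0$. In particular, if $F_t$ is not constant in $t\in I$, then $f_t$ is not constant in $t\in I'$ for small $\delta$.

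The next lemma shows that, in the presence of reflection, the workload transform cannot evolve by a Fourier multiplier.

\begin{lemma}\label{lem:mult}
Suppose that $b_s\ne0$ for some $s\in I'$. Suppose also that there is a function $\lambda$, not depending on $t$, such that $\dot f_t=\lambda f_t$ a.e.\ on the axis for every $t\in I'$. Then $f_t$ is constant in $t\in I'$.
\end{lemma}
\begin{proof}
By \eqref{eq:smooth}, $b_t=(\lambda-\psi)f_t$ a.e., so $f_sb_t=f_tb_s$ everywhere on the axis. Differentiating in $t$ gives $\dot b_t=\lambda b_t$ a.e. Hence $f_s\dot f_t=f_t\dot f_s$ and $b_s\dot b_t=b_t\dot b_s$ on the axis, and by (F1) these identities persist in $-\HH$ and $\HH$, respectively. Put $\lambda_-=\dot f_s/f_s$ in $-\HH$ and $\lambda_+=\dot b_s/b_s$ in $\HH$. Both have boundary values $\lambda$, and integration in $t$ gives
\[f_t=e^{(t-s)\lambda_-}f_s\quad\text{in $-\HH$, off the zeros of $f_s$},\qquad b_t=e^{(t-s)\lambda_+}b_s\quad\text{in }\HH.\]

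Fix $t>s$ in $I'$. A pole of $\lambda_-$ would be an essential singularity of the meromorphic function $f_t/f_s$. So $\lambda_-$ is holomorphic, and $\lambda_-\in N^+(-\HH)$ by (F4). For $z\in\HH$, the path $b_r(z)$, $s\le r\le t$, stays in the right half-plane, because each $b_r$ is a non-zero Bernstein function. Its argument thus changes by less than $\pi$, so that $|\Im\lambda_+|\le\pi/(t-s)$. By (F3), $\lambda_+\in H^2(\HH)$. Now (F2) shows first that $\lambda_-\in H^2(-\HH)$, and then that $\lambda$ is constant. The constant is $\dot f_s(0)/f_s(0)=0$.
\end{proof}

\subsection{Arbitrary initial workload}
We now compare two queues, with no restriction on $Q_0$ and $\tilde Q_0$, under the hypothesis
\begin{equation}\label{eq:H}
Q_t\eqd\tilde Q_t\ \text{ for each }t\in I,\quad\text{and this law is not constant in }t\in I.
\end{equation}

\begin{prop}\label{prop:cont}
Assume \eqref{eq:H} and $\psi\not\equiv\tilde\psi$. Then for each $t\in I$ we have $(\psi-\tilde\psi)F_t\in\cA$, and $\psi$, $\tilde\psi$, $F_t$ are continuable. In particular, \eqref{eq:H} implies $X\eqd\tilde X$ whenever $\psi$ is not continuable.
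\end{prop}
\begin{proof}
Put $h=\psi-\tilde\psi$. The function $f_t$ is common to the two queues, so subtracting their equations \eqref{eq:smooth} yields
\begin{equation}\label{eq:diff}
hf_t=\tilde b_t-b_t,\qquad t\in I'.
\end{equation}
As $h(z)=O(|1+z|^2)$ on the axis, $hf_t/(1+z)^3$ converges uniformly there to $hF_t/(1+z)^3$ when $\delta\downarrow0$. By the maximum principle, $(\tilde b_t-b_t)/(1+z)^3$ then converges uniformly on the closure of $\HH$. Hence $hF_t\in\cA$. This function is not zero, since $h\neq0$ on some interval and $F_t\ne0$ a.e. By (F1), $h\ne0$ a.e.

Now fix $\delta$ so small that $f_t$ is not constant in $t\in I'$. By \eqref{eq:smooth} and \eqref{eq:diff}, $h\dot f_t=\psi(\tilde b_t-b_t)+hb_t$. Differentiating \eqref{eq:diff} therefore gives
\begin{equation}\label{eq:lin}
\psi\,\tilde b_t-\tilde\psi\,b_t=\dot{\tilde b}_t-\dot b_t,\qquad t\in I'.
\end{equation}
These are linear equations for $(\psi,\tilde\psi)$ with coefficients in $\cA$. If $b_s\tilde b_t-b_t\tilde b_s\ne0$ for some $s,t\in I'$, then Cramer's rule shows that $\psi,\tilde\psi\in\cK$, and then also $F_t=(hF_t)/h\in\cK$.

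Suppose instead that all these determinants vanish, and fix $s\in I'$. By \eqref{eq:diff}, $b_s$ and $\tilde b_s$ are not both zero, and by symmetry we may assume $b_s\ne0$. For $t\in I'$,
\[b_s\,hf_t=b_s(\tilde b_t-b_t)=b_t(\tilde b_s-b_s)=b_t\,hf_s.\]
Thus $b_t=f_tb_s/f_s$ a.e., and \eqref{eq:smooth} reads $\dot f_t=(\psi+b_s/f_s)f_t$. This contradicts Lemma \ref{lem:mult}.
\end{proof}

\subsection{Deterministic initial workload}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $Q_0=x\ge0$ be deterministic, let $\tilde Q_0$ be arbitrary, and assume \eqref{eq:H}.
\begin{itemize}
\item[(i)] If $X$ is not exceptional, then $\tilde X\eqd X$.
\item[(ii)] If $X$ is exceptional with drift $c$, then so is $\tilde X$, and
\[\Pi(-\infty,-y)=\tilde\Pi(-\infty,-y)\qquad\text{for }0<y<\sup_{t\in I}\,(x+ct).\]
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\psi\not\equiv\tilde\psi$ and fix $t\in I$. By Proposition \ref{prop:cont}, $\psi=A_0/B_0$ and $F_t=A/B$ with $A_0,B_0,A,B\in\cA$. Dividing by a power of $1+z$, we may assume $|A|,|B|\le1$.

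{\it Step 1: $\psi$ has no poles.}
The right-hand side of \eqref{eq:duh}, with $F_0(z)=e^{zx}$, is holomorphic in $\HH$ off the poles of $\psi$. It is continuous up to any interval of the axis on which $B_0\ne0$. By (F1), at all points of $\HH$ other than these poles,
\begin{equation}\label{eq:inside}
A(z)=B(z)e^{t\psi(z)}\Big(e^{zx}+\int_0^te^{-s\psi(z)}\beta(\D s,z)\Big).
\end{equation}
If $p=\Re\psi(z)>0$, then by \eqref{eq:ell} the modulus of the integral is at most
\[2|1+z|\int_0^\infty pe^{-ps}\ell(s\wedge t)\D s\le 2C_t|1+z|\,p^{-1/2}.\]
Put $K=16C_t^2$. If $p\ge K|1+z|^2$, this bound is at most $1/2$, while $|e^{zx}|\ge1$. Then \eqref{eq:inside} gives $|B(z)e^{t\psi(z)}|\le2$. In all cases, therefore,
\begin{equation}\label{eq:key}
|B(z)e^{t\psi(z)}|\le2\exp\big(tK|1+z|^2\big).
\end{equation}
At a pole of $\psi$ the function $Be^{t\psi}$ would have an essential singularity, which \eqref{eq:key} rules out.

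{\it Step 2: $Q_t$ has all exponential moments.}
Choose $r>0$ with $B_0(\pm ir)\ne0$, and let $U=\{z\in\HH:|z|<r\}$. By \eqref{eq:key} and (F4), $\psi\in N^+(U)$. Its boundary values agree a.e.\ with a continuous function on $\partial U$, namely the L\'evy exponent on the diameter and $A_0/B_0$ on the arc; these match at $\pm ir$. By (F2), $\psi$ is bounded in $U$. It is thus the Poisson integral of this continuous function, and extends continuously to $\partial U$.

Now (F5), applied to $e^\psi$, gives $\e e^{\theta X_1}<\infty$ for all $\theta>0$. By Doob's inequality the same holds for $\overline X_t$. It then holds for $Q_t$, because $Q_t\le x+X_t-\underline X_t\eqd x+\overline X_t$.

{\it Step 3: $Q_t$ is bounded.}
The function $F_t(z)=\e e^{zQ_t}$ is now entire, and $BF_t=A$ in $\HH$ by (F1). By (F4), $\log|F_t|$ has a positive harmonic majorant $u$ in $\HH$. Harnack's inequality gives
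\[\log\e e^{\theta Q_t}\le u(\theta)\le\theta u(1),\qquad\theta\ge1.\]
Hence $Q_t\le u(1)$ a.s., and the same is true of $\tilde Q_t$. Since $X_t\le Q_t$ and $\tilde X_t\le\tilde Q_t$, both inputs are exceptional. This proves (i).

{\it Step 4: the exceptional case.}
Now $h=\psi-\tilde\psi\in\cA$, and for $\theta>0$
\[\frac{h(\theta)}\theta=c-\tilde c-\int_0^\infty e^{-\theta y}\big(\Pi(-\infty,-y)-\tilde\Pi(-\infty,-y)\big)\D y.\]
We have $x+ct>0$ for some $t\in I$, since otherwise $Q_t=0$ throughout $I$. Take any such $t$. By Proposition \ref{prop:cont}, $h(\theta)F_t(\theta)$ grows at most polynomially, whereas
\[F_t(\theta)\ge e^{\theta x+t\psi(\theta)}=e^{\theta(x+ct)+o(\theta)},\qquad\theta\to\infty.\]
So $h(\theta)=O(e^{-R\theta})$ for every $R<x+ct$. Letting $\theta\to\infty$ gives $c=\tilde c$. Then (F6) and the right-continuity of the tails give (ii).
\end{proof}

For $x=0$ the second half of \eqref{eq:H} follows from \eqref{eq:grow}, and we obtain a local form of Kwa\'snicki's theorem.

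\begin{cor}\label{cor:sup}
If $X$ is not exceptional and $\overline X_t\eqd\overline{\tilde X}_t$ for each $t$ in some non-empty open interval, then $X\eqd\tilde X$.
\end{cor}

\begin{remark}
Part (ii) is sharp for $c\ge0$. Up to time $t_1$ the workload is at most $x+ct_1$, so a downward jump of at least this size empties the queue, whatever its actual size. Hence any $\tilde X$ as in (ii), with $\tilde Q_0=x$, produces the same workload laws on $I$.
\end{remark}

\begin{remark}
Some restriction on $Q_0$ is needed. Let $X$ be spectrally negative, with $\psi(\gamma)=0$ and $\psi(\theta_1)=\psi(\theta_2)=-a<0$ for some $0<\theta_1<\theta_2<\gamma$. For small $\varepsilon>0$ put
\[G_t(y)=e^{-\gamma y}+\varepsilon e^{-at}\big(e^{-\theta_1y}-e^{-\theta_2y}\big),\qquad y\ge 0,\]
and let $Q_0$ have tail $G_0$. With $T_y$ the first passage time of $X$ above $y$, time reversal and optional stopping give $\p(Q_t>y)=\e G_0(y-X_{t\wedge T_y})=G_t(y)$. This non-stationary evolution depends on only three values of $\psi$.
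\end{remark}

\section{Minimum workload of the stationary queue}
From now on $X$ and $\tilde X$ drift to $-\infty$, both queues start in stationarity, and $-X$ is not a subordinator. Put
\[\chi(z)=\e e^{zQ_0},\qquad\phi(z)=\ok(0,0)\uk(0,z),\qquad\nu_t(z)=\e e^{z\underline X_t}.\]
Then $\phi$ is a non-zero Bernstein function with $\phi(0)=0$, and \eqref{eq:WH} gives
\begin{equation}\label{eq:stat}
\psi\chi=-\phi\qquad\text{on the axis.}
\end{equation}
The transform of $\underline Q_{e_q}$ was found in \cite{DKM} for one-sided input and in \cite[Prop.\ 1]{IM} in general. The latter result states that
\begin{equation}\label{eq:IM}
\e e^{z\underline Q_{e_q}}\,\e e^{z\overline X_{e_q}}=\chi(z),\qquad\Re z\le0.
\end{equation}
Combining it with \eqref{eq:WH} and \eqref{eq:stat}, and then inverting the Laplace transform in $q$, we find on the axis
\begin{equation}\label{eq:min}
\e e^{z\underline Q_{e_q}}=\Big(\chi(z)+\frac{\phi(z)}q\Big)\e e^{z\underline X_{e_q}},\qquad
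\e e^{z\underline Q_t}=\chi(z)\nu_t(z)+\phi(z)\int_0^t\nu_s(z)\D s.
\end{equation}

\subsection{Deterministic horizons}
As noted in \cite{IM}, $Q_t-\underline Q_t=X_t-\underline X_t$. By Corollary \ref{cor:sup}, the laws of this difference on any interval thus determine a non-exceptional input. For the minimum alone we have the following.

\begin{theorem}\label{thm:min}
Suppose that $\underline Q_t\eqd\underline{\tilde Q}_t$ for each $t\in I=(t_0,t_1)$. Then $X\eqd\tilde X$ in either of the following cases:
\begin{itemize}
\item[(i)] $\psi$ is not continuable;
\item[(ii)] $t_0=0$ and $X$ is not exceptional.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The functions $\nu_t$ and $\tilde\nu_t$ are non-zero elements of $\cA$. By \eqref{eq:min}, for each $t\in I$ we have $\tilde\chi=\alpha\chi+\gamma$, where $\alpha,\gamma\in\cK$ are given by
\begin{equation}\label{eq:ag}
\alpha\,\tilde\nu_t=\nu_t,\qquad\gamma\,\tilde\nu_t=\phi\int_0^t\nu_s\D s-\tilde\phi\int_0^t\tilde\nu_s\D s.
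\end{equation}
By \eqref{eq:stat}, $\chi$ is not continuable, so $1$ and $\chi$ are linearly independent over $\cK$. Hence $\alpha$ and $\gamma$ do not depend on $t$. Since $\alpha\ne0$, we also see that $\tilde\chi\not\equiv1$, so $-\tilde X$ is not a subordinator. The identities \eqref{eq:ag} hold on the axis outside a null set that does not depend on $t$, and the second one shows that
\begin{equation}\label{eq:ag2}
\frac{\partial}{\partial t}(\gamma\,\tilde\nu_t)=(\alpha\phi-\tilde\phi)\,\tilde\nu_t,\qquad t\in I.
\end{equation}

Now $\tilde\nu_t(-z)$ is the workload transform of the initially empty queue with input $-\tilde X$, whose process $L$ is $\overline{\tilde X}$. Apply \eqref{eq:grow} to $\tilde X$ and to $-\tilde X$. It shows that for this queue $b_s\ne0$, and that $f_t$ is not constant in $t$ for small $\delta$. If $\gamma\ne0$, then \eqref{eq:ag2} contradicts Lemma \ref{lem:mult}. So $\gamma=0$, whence $\tilde\chi=\alpha\chi$ and, by \eqref{eq:ag2}, $\tilde\phi=\alpha\phi$. By \eqref{eq:stat}, $\tilde\psi=\psi$.

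(ii) Letting $t\downarrow0$ gives $\chi=\tilde\chi$. Fix $\theta>0$. The numbers $\e e^{-\theta\underline Q_{e_q}}$ and $\e e^{-\theta\underline{\tilde Q}_{e_q}}$ are at least $\chi(-\theta)>0$ and differ by at most $e^{-qt_1}$. By \eqref{eq:IM},
\[\int_0^\infty qe^{-qt}\Big(\e e^{-\theta\overline X_t}-\e e^{-\theta\overline{\tilde X}_t}\Big)\D t=O(e^{-qt_1}),\qquad q\to\infty.\]
By (F6) and continuity in $t$, the integrand vanishes on $(0,t_1)$. As $\theta$ was arbitrary, Corollary \ref{cor:sup} applies.
\end{proof}

The use of (F6) in (ii) is modelled on Simon's local Borg--Marchenko theorem \cite{Sim}.

\subsection{Exponential horizons}
Let $\Lambda\subset(0,\infty)$ be a set of rates. If $\sum_{q\in\Lambda}q/(1+q^2)=\infty$, then analyticity in $q$ recovers all rates from those in $\Lambda$, and \cite{Kw} applies. The next result needs no such density.

\begin{theorem}\label{thm:exp}
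Suppose that $\underline Q_{e_q}\eqd\underline{\tilde Q}_{e_q}$ for each $q\in\Lambda$. Then $X\eqd\tilde X$ in either of the following cases:
\begin{itemize}
\item[(i)] $\Lambda$ has at least two elements and $\psi$ is not continuable;
\item[(ii)] $\Lambda$ is infinite and $X$ has upward jumps.
\end{itemize}
\end{theorem}
\begin{proof}
The function $\omega_q(z)=\phi(z)\uk(q,0)/\uk(q,z)$ lies in $\cA$, and is outer by (F3). By \eqref{eq:stat} and \eqref{eq:min}, $\e e^{z\underline Q_{e_q}}=\omega_q\cdot(1/q-1/\psi)$ a.e.\ on the axis. Equating this for the two queues and rearranging, we get
\begin{equation}\label{eq:div}
h=g_q\cdot(q-\psi),\qquad q\in\Lambda,
\end{equation}
where now $h=\psi/\tilde\psi-1$ and $g_q=(\omega_q/\tilde\omega_q-1)/q\in\cK\cap N^+$.

Suppose that $\psi\not\equiv\tilde\psi$, so that no $g_q$ is zero. For distinct $p,q\in\Lambda$, \eqref{eq:div} gives $(g_p-g_q)\psi=pg_p-qg_q$. Here $g_p\neq g_q$, as otherwise $(p-q)g_p=0$. Thus $\psi$ is continuable, which proves (i).

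For (ii), write $\psi=A/\Theta$, where $A\in N^+$, $\Theta$ is inner, and the two have no common non-constant inner factor. Factorize $q\Theta-A=\Theta_qO_q$, with $\Theta_q$ inner and $O_q$ outer. A common inner factor of $\Theta_p$ and $\Theta_q$, $p\neq q$, divides both $\Theta$ and $A$. So the $\Theta_q$ are pairwise coprime.

By \eqref{eq:div}, $\Theta h=g_q\Theta_qO_q$ is a non-zero element of $N^+$ that does not depend on $q\in\Lambda$. Its inner factor $\Theta_*$ is divisible by each $\Theta_q$, $q\in\Lambda$, and hence by every finite product of distinct ones. Choose $z_0\in\HH$ with $\Theta_*(z_0)\ne0$, and normalize so that $\Theta_q(z_0)>0$. Take distinct $q_n\in\Lambda$ converging to some $q_*\in[0,\infty]$. Then $\prod_n\Theta_{q_n}(z_0)\ge|\Theta_*(z_0)|>0$, so $\Theta_{q_n}(z_0)\to1$. With respect to harmonic measure at $z_0$,
\[\|\Theta_{q_n}-1\|_2^2=2-2\Theta_{q_n}(z_0)\to0.\]

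By \eqref{eq:WH}, a.e.\ on the axis,
\[\Theta_q(z)\,\e e^{z\overline X_{e_q}}=\Theta(z)\,\frac{\ok(q,0)\uk(q,z)}{O_q(z)}.\]
The fraction belongs to $N^+$ and has modulus at most $1$ on the axis. By (F2), the left-hand side lies in the closed subspace $\Theta H^2(\HH)$. Passing to the limit along $q_n$ gives $\e e^{z\overline X_{e_{q_*}}}\in\Theta H^2(\HH)$. This transform also lies in $H^2(-\HH)$, so it is identically $1$ by (F2). Therefore $\Theta$ is constant and $\psi\in N^+$. Finally, $\psi/(1+z)^2$ has bounded continuous boundary values, so (F2) gives $\psi\in\cA$. By \eqref{eq:SN}, $X$ has no upward jumps.
\end{proof}

\begin{remark}
The theorem remains true with $\overline X_{e_q}$ in place of $\underline Q_{e_q}$. In that case \eqref{eq:WH} gives \eqref{eq:div} with $h=\psi-\tilde\psi$ and $g_q=\e e^{z\underline X_{e_q}}/\e e^{z\underline{\tilde X}_{e_q}}-1$. Drift to $-\infty$ is then used only when $q_*=0$. So it can be dropped in (i), and in (ii) if $\inf\Lambda>0$.
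\end{remark}

\begin{remark}
No finite $\Lambda$ works for all inputs with upward jumps. Let $X$ be a compound Poisson process with ${\rm Exp}(\eta)$ jumps minus an independent subordinator. For $q\ge0$ we have $\p(\overline X_{e_q}>y)=(1-r_q/\eta)e^{-r_qy}$, where $r_q\in(0,\eta)$ solves $\psi(r_q)=q$. By \eqref{eq:IM}, the data then impose only $|\Lambda|+1$ linear conditions on the L\'evy measure of the subordinator. If that measure has more than $|\Lambda|+1$ atoms, their masses can be perturbed without changing the data.

Upward jumps are needed in (ii) as well. For small $\varepsilon$, both $\theta^2-\sqrt\theta$ and $\theta^2-\sqrt\theta\,(1+\varepsilon\sin\log\theta)$ are spectrally negative exponents, since the perturbation has a signed L\'evy density of size $O(\varepsilon |y|^{-3/2})$. They vanish at $1$ and agree at $e^{k\pi}$, $k\ge1$. With their values at these points as rates, the minimum workloads have the same laws.
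\end{remark}

\section{The queue conditioned to stay positive}
Let $\tau=\inf\{t\ge0:Q_t=0\}$, so that $\{\tau>e_q\}=\{\underline Q_{e_q}>0\}$ a.s. It is shown in \cite[Prop.\ 6]{IM} that for spectrally one-sided input
\begin{equation}\label{eq:res}
\lim_{q\downarrow0}\e\big(e^{-\theta\underline Q_{e_q}}\,\big|\,\tau>e_q\big)=\frac{1-\e e^{-\theta Q_0}}{\theta\,\e Q_0},\qquad\theta>0,
\end{equation}
and the problem of finding all inputs with this property is posed there. When $\e Q_0<\infty$, there is exactly one further family.

\begin{theorem}\label{thm:res}
Let $X$ drift to $-\infty$, with $-X$ not a subordinator. If $\e Q_0<\infty$, then \eqref{eq:res} holds if and only if one of the following does:
\begin{itemize}
\item[(a)] $X$ has no downward jumps;
\item[(b)] $X$ has no upward jumps;
\item[(c)] $X$ is a compound Poisson process with exponential jumps minus an independent subordinator (possibly with drift).
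\end{itemize}
If $\e Q_0=\infty$, so that the right-hand side is $0$, then \eqref{eq:res} holds if and only if $\e\tau=\infty$.
\end{theorem}

We use the Lau--Rao theorem \cite{LR}. Let $\mu$ be a $\sigma$-finite measure on $(0,\infty)$, and let $H>0$ be a continuous function with $H(y)=\int H(y+v)\mu(\D v)$ for all $y\ge0$. Then, for some real $\gamma$, every point of the support of $\mu$ is a period of $e^{\gamma y}H(y)$.

\begin{proof}
By \eqref{eq:WH}, the measure $V(\D v)=\int_0^\infty\p(-\underline X_t\in\D v)\D t$ has Laplace transform $1/\phi$. It is thus the renewal measure of a subordinator, and $\sup_vV[v,v+1]<\infty$. Let $G(y)=\p(Q_0>y)$, which is positive for all $y$ because $-X$ is not a subordinator. The measure $W(\D y)=\int_0^\infty\p(\underline Q_t\in\D y)\D t$ on $(0,\infty)$ is uniformly bounded on unit intervals, has total mass $\e\tau$, and has tail
\[H(y)=W(y,\infty)=\int_{[0,\infty)}G(y+v)V(\D v)>0.\]
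By monotone convergence, the left-hand side of \eqref{eq:res} equals $\int e^{-\theta y}W(\D y)/\e\tau$, and the numerator is finite and positive. This proves the last assertion.

Let $\e Q_0<\infty$. Then $H(0)=\e V[0,Q_0)<\infty$, and \eqref{eq:res} holds if and only if, for some $k>0$,
\begin{equation}\label{eq:prop}
\int_0^\infty G(y+v)\D v=kH(y),\qquad y\ge0.
\end{equation}
Let $d$ and $n$ be the drift and the L\'evy measure of $\phi$, and put $\bar n(v)=n(v,\infty)$. Comparing Laplace transforms shows that $V*(d\,\delta_0+\bar n(v)\D v)$ is Lebesgue measure on $[0,\infty)$. So \eqref{eq:prop} is equivalent to
\begin{equation}\label{eq:LR}
\int_0^\infty H(y+v)\bar n(v)\D v=(k-d)H(y),\qquad y\ge0.
\end{equation}

The condition $n=0$ means that $\underline X$ is continuous, which is (a). In that case \eqref{eq:LR} holds with $k=d$. In case (b), $Q_0$ is exponential. In case (c), it is a geometric sum of exponential ladder heights, by lack of memory. So in both cases
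\begin{equation}\label{eq:G}
G(y)=pe^{-\gamma y},\qquad y\ge0,
\end{equation}
with $0<p\le1$ and $\gamma>0$, and both sides of \eqref{eq:prop} are multiples of $G$. This proves sufficiency.

Conversely, assume \eqref{eq:prop} and $n\ne0$. Then $H$ is continuous by \eqref{eq:prop}, and $k>d$ by \eqref{eq:LR}. The support of $\bar n(v)\D v$ contains an interval, so the Lau--Rao theorem shows that $H$ is exponential. By \eqref{eq:prop}, $G$ has the form \eqref{eq:G}, and \eqref{eq:stat} becomes
\[\psi(z)=-\phi(z)\frac{\gamma-z}{\gamma-(1-p)z}.\]
If $p=1$, then $\psi\in\cA$, and (b) follows from \eqref{eq:SN}. If $p<1$, put $\eta=\gamma/(1-p)>\gamma$, so that
\[(1-p)\psi(z)=-\phi(z)+(\eta-\gamma)\Big(\frac{\phi(\eta)}{\eta-z}-\frac{\phi(z)-\phi(\eta)}{z-\eta}\Big).\]
The last quotient equals $d+\int n(\D v)\int_0^ve^{-zy-\eta(v-y)}\D y$. It is therefore the Laplace transform of a measure $\sigma$ on $[0,\infty)$ with total mass $\phi(\eta)/\eta$. Hence
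\[(1-p)\psi(z)+(\eta-\gamma)\int(e^{-zy}-1)\sigma(\D y)=-\phi(z)+(\eta-\gamma)\phi(\eta)\int_0^\infty(e^{zy}-1)e^{-\eta y}\D y.\]
Both sides are L\'evy exponents. By uniqueness of the L\'evy--Khintchine representation, $X$ has bounded variation and drift $-d/(1-p)\le0$, and on $(0,\infty)$ the measure $\Pi$ is a multiple of $e^{-\eta y}\D y$. This is (c).
\end{proof}

Two questions remain. We do not know whether the restriction $t_0=0$ can be removed from Theorem \ref{thm:min}(ii) when $\psi$ is continuable. Nor do we know whether the interval in Corollary \ref{cor:sup} can be replaced by finitely many suitably chosen times, since our proof differentiates twice with respect to time.

\begin{thebibliography}{99}
\bibitem{Ber} J. Bertoin. {\it L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{CD} L. Chaumont and R. Doney. On distributions determined by their upward, space-time Wiener--Hopf factor. {\it J. Theoret. Probab.} 33 (2020); arXiv:1702.00067.
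\bibitem{DKM} K. D\c{e}bicki, K. Kosi\'nski and M. Mandjes. On the infimum attained by a reflected L\'evy process. {\it Queueing Syst.} 70 (2012); arXiv:1012.0936.
\bibitem{DSS} R. G. Douglas, H. S. Shapiro and A. L. Shields. Cyclic vectors and invariant subspaces for the backward shift operator. {\it Ann. Inst. Fourier} 20 (1970), 37--76.
\bibitem{Gar} J. B. Garnett. {\it Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{IM} J. Ivanovs and M. Mandjes. Transient analysis of a stationary L\'evy-driven queue. arXiv:1506.05341 (2015).
\bibitem{KB} O. Kella and O. Boxma. Useful martingales for stochastic storage processes with L\'evy-type input. {\it J. Appl. Probab.} 50 (2013); arXiv:1210.2209.
\bibitem{KW} O. Kella and W. Whitt. Useful martingales for stochastic storage processes with L\'evy input. {\it J. Appl. Probab.} 29 (1992), 396--403.
\bibitem{Kw} M. Kwa\'snicki. Random walks are determined by their trace on the positive half-line. {\it Ann. H. Lebesgue} 3 (2020); arXiv:1902.08481.
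\bibitem{LR} K.-S. Lau and C. R. Rao. Integrated Cauchy functional equation and characterizations of the exponential law. {\it Sankhy\=a Ser. A} 44 (1982), 72--90.
\bibitem{OU} I. Ostrovskii and A. Ulanovskii. On the L\'evy--Raikov--Marcinkiewicz theorem. {\it C. R. Acad. Sci. Paris, Ser. I} 336 (2003), 237--240.
\bibitem{Sato} K. Sato. {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{Sim} B. Simon. A new approach to inverse spectral theory, I. Fundamental formalism. {\it Ann. of Math.} 150 (1999), 1029--1057.
\bibitem{Vig} V. Vigon. {\it Simplifiez vos L\'evy en titillant la factorisation de Wiener--Hopf}. PhD thesis, INSA de Rouen, 2002.
\end{thebibliography}

\end{document}
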